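# Optimal Regret for Graph Feedback Bandits with Similar Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which pulling an arm also reveals the reward of every arm whose mean is within $\epsilon$ of its own, a model due to Qi et al. (2024). Their main regret bound has order $\log^2T/\Delta_{\min}+\epsilon^{-1}\log(2\gamma)\log T$, where $\gamma$ is the domination number of the feedback graph. For $K\le T$ arms, we give an algorithm that replaces the first term by the optimal $\log K/\Delta_{\min}$. Its regret stays bounded as $T\to\infty$ whenever the graph is connected, and it needs no knowledge of $T$, $\epsilon$ or the graph. For Gaussian rewards we determine the exact optimal coefficient of $\log T$ on every instance. We then treat the ballooning setting, where an arm with a random mean arrives in each round. For fixed $\epsilon$ and bounded means the minimax regret is $\Theta(\sqrt{T\log T})$, and for normally distributed means polylogarithmic regret is achievable.

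## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and tries to earn as much as the best arm would. Learning about an arm normally requires pulling it, so regret grows logarithmically with the horizon $T$ (Lai and Robbins, 1985). Side observations lower this price. They are described by a graph in which each pull also reveals the rewards of the neighboring arms.

Qi et al. (2024) tied the graph to the rewards: two arms are neighbors exactly when their means differ by less than $\epsilon$. They were motivated by recommendation and clinical trials, where testing one option says something about comparable options. They also considered the *ballooning* setting, in which arms keep arriving, like answers on a question-and-answer site.

The strongest bounds we know for this model are in the extended version of that work (Qi et al., 2025). In the stationary setting, it gives regret $O(\sqrt T\log T)$ against a lower bound of $\Omega(\sqrt T)$. In the ballooning setting, it gives $O(\sqrt T\log^{3/2}T)$ for uniform and for normal means. It leaves the instance-dependent lower bound open, because raising the mean of an arm can change the graph.

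We use the graph as information about the order of the means. Inside its own connected component, the best arm can be verified from its own side observations. Only the other components need continued exploration. This leads to three results.

1. **A finite-time bound.** The algorithm Cert-UCB replaces $\log^2T/\Delta_{\min}$ in Theorem 4.3 of Qi et al. (2024) by $\min\{\log K/\Delta_{\min},\sqrt{T\log K}\}$, which is optimal. Its regret is bounded on every connected graph (Theorem 4.4). This also disproves the lower bound stated in their Theorem 4.2.

2. **The exact asymptotic regret.** For Gaussian rewards the optimal regret is $(c^*+o(1))\log T$, where $c^*$ is a sum over the components that contain no optimal arm (Theorems 4.2 and 4.7). We give $c^*$ in closed form up to a factor of 16, and Cert-UCB attains it up to a universal factor.

3. **Ballooning.** One algorithm has regret $O(\sqrt{T\log T})$ for every bounded distribution of means and $O(\log^{7/2}T)$ for normal means. The first rate is minimax optimal (Section 5).

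## 2 Related Works

Feedback graphs were introduced by Mannor and Shamir (2011). Caron et al. (2012) treated stochastic rewards and proposed UCB-N, and Lykouris et al. (2020) bounded its regret through independent sets $I$. Mehta (2023) sharpened that bound to $O(\log(KT)\log(2\alpha)\max_I\sum_{i\in I}1/\Delta_i)$, where $\alpha$ is the independence number. Wu et al. (2015) and Marinov et al. (2022) studied instance optimality when the graph is unrelated to the means. In that model, regret of order $\log T$ is unavoidable as soon as some arm has no optimal neighbor. Algorithms that are uniformly good there must therefore have unbounded regret on every similarity graph that is not complete. For complete graphs, the rate $\log K/\Delta_{\min}$ is known (Mourtada and Gaïffas, 2019).

Xu et al. (2018) used the same similarity graph as side information, without side observations. Their optimal regret is logarithmic even for connected graphs. We borrow three ideas from them: grouping arms with equal neighborhoods, pooling samples of similar arms, and mirroring the means. Comparing an arm only with its neighbors comes from unimodal bandits (Combes and Proutière, 2014). Bounded regret in other structured models was studied by Lattimore and Munos (2014).

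Our constant $c^*$ specializes the general program of Graves and Lai (1997). The algorithm that attains it follows the explore, test and commit scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023). What we add here is the reduction to components and the closed-form estimate.

Ballooning bandits are due to Ghalme et al. (2021), who assume that the best arm tends to arrive early. Zheng et al. (2026) treat arriving arms under conditions on the arrivals and the gaps. Neither work has side observations. From Qi et al. (2024) we keep two devices: running UCB on a greedily built independent set, and choosing among arriving arms by lower confidence bounds.

## 3 Problem Formulation

### 3.1 Graph Feedback with Similar Arms

There are $K$ arms, $2\le K\le T$, with real means $\mu(i)$ that are not all equal. The rewards $X_t(i)$ are independent across rounds and arms, and identically distributed in $t$. They are $\frac12$-subGaussian, meaning $\mathbb E e^{s(X_t(i)-\mu(i))}\le e^{s^2/8}$ for all $s$. This covers rewards in $[0,1]$. An instance is *Gaussian* if $X_t(i)\sim\mathcal N(\mu(i),1/4)$.

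The graph $G$ has neighborhoods
$$N_i=\{j:|\mu(i)-\mu(j)|<\epsilon\},\qquad d_i=|N_i|.$$
Pulling $i_t$ reveals $(j,X_t(j))$ for all $j\in N_{i_t}$. Fix an optimal arm $i^*$, and write $\mu^*=\mu(i^*)$ and $\Delta_i=\mu^*-\mu(i)$. The smallest positive gap is $\Delta_{\min}$ and the largest gap is $\Delta_{\max}$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{i_t}$. The symbol $\lesssim$ hides only universal constants.

### 3.2 Ballooning Bandit Setting

An arm $a_t$ arrives at the start of round $t$ and stays available. The means $\mu(a_t)$ are i.i.d. from an unknown distribution $\mathcal P$. As in the algorithms of Qi et al. (2024), the learner sees the graph on the available arms. With $i_t^*$ a best arm among $a_1,\dots,a_t$, the regret is $R_T=\mathbb E\sum_{t\le T}(\mu(i_t^*)-\mu(i_t))$.

## 4 Stationary Environments

We begin with the structure of $G$, then prove lower bounds, and then present two algorithms.

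**Components, twins and probes.** Let $C^*$ be the connected component of $i^*$, and let $\mathcal C$ be the set of the other components. The *twins* of an arm $a$ form the clique $W_a=\{i:N_i=N_a\}$. In each component $C$ we fix two *probes*, possibly equal, which depend only on the graph:
$$p_0\in\arg\max_{i\in C}d_i,\qquad p_1\in\arg\max_{i\in C}\ d_i\operatorname{dist}_G(p_0,i).$$
Let $\gamma$ be the domination number of $G$. There are at most $\gamma$ components. Every independent set has at most $2\gamma$ arms (Qi et al., 2024, Proposition 4.1).

**Proposition 4.1.**

(a) $N_{i^*}$ is a clique and all optimal arms are twins. Of any two components, one lies above the other: each of its means exceeds each mean of the other by at least $\epsilon$.

(b) If $\mu(w)<\mu(a)$ for all $w\in N_a\setminus W_a$, then $W_a$ contains a best arm of the component of $a$.

(c) If $u,v\in N_j$ are not adjacent, then $N_j\setminus N_v$ is a clique containing $u$.

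(d) For $C\in\mathcal C$, we have $\max_{i\in C}d_i\Delta_i\le3\max\{d_{p_0}\Delta_{p_0},d_{p_1}\Delta_{p_1}\}$.

The proof is in Appendix B.

### 4.1 Lower Bounds

A whole component can be moved above the optimal arm without changing $G$. For a component $C$, let
$$Z_C=\{z\in[\epsilon,\infty)^C:\ |z_i-z_j|<\epsilon\iff j\in N_i,\ \text{for all }i,j\in C\}.$$
For $x\in[\epsilon,\infty)^C$, define
$$c_C(x)=\min\Big\{\sum_{i\in C}n_ix_i:\ n\ge0,\ \ 2\sum_{i\in C}n_i\sum_{j\in N_i}(x_j+z_j)^2\ge1\ \text{ for all }z\in Z_C\Big\}.\tag{1}$$
The feasible set is closed and convex, and it contains every $n\ge0$ with a coordinate of at least $1/(8\epsilon^2)$. So minimizers exist, and their coordinates are at most $1/(8\epsilon^2)$. Put
$$c^*=\sum_{C\in\mathcal C}c_C(\Delta),\qquad \kappa=\sum_{C\in\mathcal C}\frac1{\max_{i\in C}d_i\Delta_i}.$$
Both vanish exactly when $G$ is connected.

A policy, which may depend on $T$, $\epsilon$ and $G$, is *uniformly good* if $R_T=o(T^b)$ for every $b>0$ on every Gaussian instance.

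**Theorem 4.2.** On every Gaussian instance, every uniformly good policy satisfies
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge c^*.$$
Moreover, $\kappa/32\le c^*\le\kappa/2$.

*Proof.* Fix $C\in\mathcal C$ and $z\in Z_C$. Let $\lambda(j)=\mu^*+z_j$ for $j\in C$, and let $\lambda=\mu$ elsewhere. The edges inside $C$ are preserved, and $C$ now lies at least $\epsilon$ above all other arms. Hence $\lambda$ also has graph $G$.

Let $k_T(i)$ be the expected number of pulls of $i$ under $\mu$. By the chain rule, the divergence between the two laws of the history is
$$\mathrm{KL}=2\sum_{i\in C}k_T(i)\sum_{j\in N_i}(\Delta_j+z_j)^2.$$
Let $\mathcal A$ be the event that at least half of the pulls are in $C$. The Bretagnolle–Huber inequality (Appendix A) gives
$$R_T(\mu)+R_T(\lambda)\ge\frac{\epsilon T}2\big(\mathbb P_\mu(\mathcal A)+\mathbb P_\lambda(\mathcal A^c)\big)\ge\frac{\epsilon T}4e^{-\mathrm{KL}}.$$
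Uniform goodness therefore forces $\mathrm{KL}\ge(1-o(1))\log T$.

We may assume the lower limit is finite. Pass to a subsequence that attains it and along which $k_T(i)/\log T\to n_i$ for every $i\notin C^*$. Then $n$ is feasible in (1) for each $C\in\mathcal C$, which proves the first claim.

For the second, take the mirror image $z=(\Delta_j)_{j\in C}\in Z_C$. Since $\Delta_j\le\Delta_i+\epsilon\le2\Delta_i$ for $i\in C$ and $j\in N_i$, every feasible $n$ satisfies
$$1\le32\sum_{i\in C}n_id_i\Delta_i^2\le32\Big(\max_{i\in C}d_i\Delta_i\Big)\sum_{i\in C}n_i\Delta_i.$$
Conversely, $\Delta_j+z_j\ge\Delta_i$ for all $z\in Z_C$ and $j\in N_i$. So it is feasible to put weight $1/(2d_i\Delta_i^2)$ on any single arm $i$, at cost $1/(2d_i\Delta_i)$. ∎

If $C$ is a clique, the binding constraint is $z\equiv\epsilon$, and
$$c_C(\Delta)=\frac{\min_{i\in C}\Delta_i}{2\sum_{j\in C}(\Delta_j+\epsilon)^2}.$$
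For isolated arms, this recovers the Lai–Robbins constant as $\epsilon\to0$.

The cost of nearly optimal arms is governed by the known full-information bound, whose short proof we include.

**Proposition 4.3.** Let $0<\Delta<\epsilon$. For every policy there is a Gaussian instance with $\Delta_{\min}=\Delta$ and
$$R_T\ge\frac17\min\Big\{T\Delta,\frac{\log K}{8\Delta}\Big\}.$$
In particular, the worst-case regret is at least $\sqrt{T\log K}/20$ when $T>\log K/(8\epsilon^2)$.

*Proof.* Under $\mathbb P_0$ all means are $0$. Under $\mathbb P_i$ the mean of arm $i$ is raised to $\Delta$. All these graphs are complete. If $t-1\le\log K/(8\Delta^2)$, then Lemma A.3 and Cauchy–Schwarz give
$$\frac1K\sum_i\mathbb P_i(i_t=i)\le\frac{K^{1/4}}K\sum_i\sqrt{\mathbb P_0(i_t=i)}\le K^{-1/4}<\frac67.$$
Each such round thus costs at least $\Delta/7$ on average over $i$. For the last claim, take $\Delta^2=\log K/(8T)$. ∎

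### 4.2 Certified UCB

The algorithm runs in epochs of doubling length. In each epoch it tries to certify that one twin class contains the optimal arm. If it succeeds, it plays in that class. Otherwise it searches with UCB.

Let $O(i)$ be the current number of observations of arm $i$, and let $\bar\mu(i)$ be their average. For a level $\beta$, put
$$\mathrm{ucb}(i)=\bar\mu(i)+\sqrt{\beta/O(i)},\qquad\mathrm{lcb}(i)=\bar\mu(i)-\sqrt{\beta/O(i)}.$$
For an unobserved arm these are $+\infty$ and $-\infty$. Ties are broken by index.

The algorithm keeps an independent dominating set $\mathcal I$ of *anchors*. An anchor $j$ may acquire a permanent *fork*, which is a pair of non-adjacent arms in $N_j$. There are two subroutines.

- **Cell.** Choose $j\in\mathcal I$ with the largest ucb. If $j$ has no fork, return $(j,N_j)$. Otherwise label its fork $\{u,v\}$ so that $\mathrm{ucb}(u)\ge\mathrm{ucb}(v)$, and return $(j,N_j\setminus N_v)$.
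- **Lead($S$).** Pull the arm of $S$ with the largest total reward over those earlier calls of Lead($S$) that revealed all of $S$. Each set $S$ has its own record.

For a probe $p$, let $n_p$ count its pulls in Step 7 below, over all epochs. Let $y_p$ be the average of the $n_pd_p$ rewards that those pulls revealed. Given a threshold $\theta$, a component is *cleared* if one of its probes has $n_p\ge1$ and $y_p+\sqrt{\beta/(n_pd_p)}<\theta$. The graph is *known* if it was given in advance or every arm has been pulled.

**Algorithm 1: Cert-UCB**

```
 1  While some arm is unobserved, pull one such arm and add it to I.
 2  For epoch m = 1, 2, ..., with β = β_m = log K + 2m:
 3     If G is not known, pull an arm that has never been pulled.
 4     If G is known:
 5        Set a = argmax_i lcb(i) and θ = lcb(a).
 6        The local test passes if ucb(w) < θ for all w in N_a \ W_a.
 7        At most floor(2^(m/2)) times, while some component not containing a
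          is uncleared, pull its probe p with the smallest (n_p + 1)/d_p.
 8     If G is known, the local test passed, and every component
       not containing a is cleared:
 9        Call Lead(W_a) 2^m times.                       [certified epoch]
10     Otherwise repeat 2^m times:                        [search step]
11        Set (j, S) = Cell and call Lead(S). Let i be the arm pulled.
12        If some k in S was not revealed, pull k and make {i, k} the fork of j.
```

Cell uses only the neighborhoods of arms already pulled. By Proposition 4.1(c), Step 12 is triggered at most once per anchor.

#### 4.2.1 Regret Analysis of Certified UCB

Define
$$F_T=\min\Big\{\frac{\log(eK)}{\Delta_{\min}},\sqrt{T\log(eK)}\Big\},\qquad H=\frac{\log(2\gamma)}\epsilon+\Delta_{\max}\Big(\gamma+\frac1\epsilon\Big).$$
Let $\Lambda=\log(K+1/\epsilon+1/\Delta_{\min})$ if $G$ is given in advance, and add $K$ to this value otherwise. Neither $H$ nor $\Lambda$ depends on $T$.

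**Theorem 4.4.** There is a universal constant $c_0$ such that, on every instance and for all $T\ge K$, Cert-UCB satisfies
$$R_T\le6F_T+c_0\,\kappa\log T+c_0\,H\min\{\log T,\Lambda\}.$$
In particular, $\sup_TR_T<\infty$ whenever $G$ is connected.

**Proof sketch.** The optimal arm is pursued in at most three sets, each with full information, and these cost about $6F_T$. After $O(\Lambda)$ epochs certification succeeds and searching stops. Probing the two probes in proportion to their degrees costs $O(\kappa\log T)$ by Proposition 4.1(d). Appendix C has the full proof.

The $k$-th component below $C^*$ has gaps of at least $k\epsilon$, so $\kappa\le(1+\log\gamma)/\epsilon$. Also $\gamma\le1+\Delta_{\max}/\epsilon$. This gives a direct comparison with the bound of Qi et al. (2024).

**Corollary 4.5.** If $\Delta_{\max}\le1$ and $\epsilon\le1$, then without prior knowledge of $G$,
$$R_T\lesssim\min\Big\{\frac{\log K}{\Delta_{\min}},\sqrt{T\log K}\Big\}+\frac{\log(2\gamma)}\epsilon\log T.$$

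**Remark 4.6.** Theorem 4.2 of Qi et al. (2024) asserts that $\liminf R_T/\log T\ge2/\Delta_{\min}$ for uniformly good policies when $\Delta_{\min}<\epsilon$. The means $0,\ 0.6\epsilon,\ 1.2\epsilon$ give a counterexample whose graph is not complete: Cert-UCB is uniformly good and has bounded regret there. The auxiliary policy in their proof still depends on side observations, so the Lai–Robbins bound does not apply to it. Qi et al. (2025) state a minimax lower bound instead.

### 4.3 Test and Commit

For Gaussian rewards with $T$ and $\epsilon$ known, the constant $c^*$ is attained exactly. Put $\ell=\log T$ and $\eta=\ell^{-1/8}$.

**Algorithm 2: Test and Commit**

1. Pull each arm $\lceil\sqrt\ell\rceil$ times, which reveals $G$. Let $\hat\mu(i)$ be the average reward of $i$ over its own pulls. Set $a=\arg\max_i\hat\mu(i)$ and $\hat\Delta_j=\max\{\epsilon,\hat\mu(a)-\hat\mu(j)\}$.
2. For each component $C\not\ni a$, let $\hat n$ be the least-norm minimizer in (1) at $x=\hat\Delta$, and pull each $i\in C$ exactly $\lceil(1+\eta)^3\hat n_i\ell\rceil$ times. Then pull $a$ exactly $\lceil\ell^2\rceil$ times.
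3. Let $O_j$ and $\tilde\mu(j)$ be the observation counts and averages from Step 2 alone, and write $\|v\|^2=2\sum_{j:O_j>0}O_jv_j^2$. Test whether every $\lambda\in\mathbb R^K$ with similarity graph $G$ and $\|\lambda-\tilde\mu\|^2\le(1+\eta)\ell$ has a largest coordinate in $W_a$.
4. If so, call Lead($W_a$) in all remaining rounds. Otherwise run Cert-UCB afresh.

**Theorem 4.7.** On every Gaussian instance, Algorithm 2 satisfies $\lim_{T\to\infty}R_T/\log T=c^*$.

**Proof sketch.** With high probability $a$ is optimal, so its $\ell^2$ pulls cost nothing. By Proposition 4.1(b), they rule out every alternative except those that lift another component above $a$. These are the alternatives that (1) rules out. Appendix D has the full proof.

## 5 Ballooning Environments

### 5.1 Cell-LCB for Ballooning Setting

The conservative rule of Qi et al. (2024) maximizes lcb over the whole neighborhood of an anchor. It can then pull an arm that does not reveal the best arm. We apply the rule inside a cell, which here is always a clique.

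**Algorithm 3: Cell-LCB**

```
1  Set β = 2 log T and I = ∅. For t = 1, ..., T:
2     Arm a_t arrives. If it has no neighbor in I, add it to I.
3     If an anchor without a fork has two non-adjacent neighbors,
      make them its fork. Do this for every such anchor.
4     Set (j, S) = Cell and pull argmax_{i in S} lcb(i).
```

#### 5.1.1 Regret Analysis

Let $D$ be the difference between the largest and smallest of the $T$ means. For $t\ge2$, let $g_t$ be the difference between the two largest of the first $t$ means. Put
$$B_T=\mathbb E\Big[\Big(1+\frac D\epsilon\Big)\Big(\frac{64\log T}\epsilon+3D\Big)\Big]+\epsilon\log(eT).$$

**Theorem 5.1.** For every $\mathcal P$ and $T\ge2$, Cell-LCB satisfies
$$R_T\le B_T+\min\Big\{12\sqrt{T\log T},\ \ 32\log T\sum_{t=2}^T\frac1t\,\mathbb E\min\{1/g_t,\sqrt T\}\Big\}.$$

**Proof sketch.** Choosing a wrong cell costs at most $B_T$ in total. In the right cell every pull reveals $i_t^*$, so the loss is at most the width of its confidence interval. We sum these widths using the fact that the arrival time of $i_t^*$ is uniform on $\{1,\dots,t\}$. Appendix E has the full proof.

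No minimum gap between arms is assumed.

**Corollary 5.2.** If $\mathcal P$ is supported on $[0,1]$ and $\epsilon\le1$, then $R_T\le12\sqrt{T\log T}+O(\epsilon^{-2}\log T)$. If $\mathcal P=\mathcal N(0,1)$ and $\epsilon$ is fixed, then $R_T=O(\log^{7/2}T)$.

### 5.2 Lower Bound for Ballooning Setting

**Theorem 5.3.** Let $T\ge2^{16}$ and $\log T<8\epsilon^2T$. There is a distribution $\mathcal P$ on $[0,1]$, depending on $T$, for which every policy has $R_T\ge\frac1{10}\sqrt{T\log T}$ under Gaussian rewards.

*Proof.* Let $\Delta^2=\log T/(8T)$ and $p=4/T$. Each mean equals $\Delta$ with probability $p$ and $0$ otherwise, so the graph is always complete. Apply Lemma A.3 conditionally on the other means, followed by Jensen's inequality and Cauchy–Schwarz:
$$\begin{aligned}\mathbb P(\mu(i_t)=\Delta)&=p\sum_{s\le t}\mathbb P(i_t=a_s\mid\mu(a_s)=\Delta)\\&\le pT^{1/4}\sum_{s\le t}\sqrt{\mathbb P(i_t=a_s\mid\mu(a_s)=0)}\le pT^{1/4}\sqrt{\frac T{1-p}}\le0.26.\end{aligned}$$
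For $t\ge T/2$ we have $\mathbb P(\mu(i_t^*)=\Delta)\ge1-e^{-2}\ge0.86$. Hence $R_T\ge0.3\,T\Delta\ge\frac1{10}\sqrt{T\log T}$. ∎

## 6 Conclusion

With similar arms and Gaussian rewards, connectivity decides whether regret must grow. It is bounded on connected graphs and is $(c^*+o(1))\log T$ with $c^*>0$ otherwise. For fixed $\epsilon$, bounded means and large $T$, the minimax rates are $\sqrt{T\log K}$ in the stationary setting and $\sqrt{T\log T}$ in the ballooning setting.

We do not claim that the additive term $H\Lambda$ or the exponent $7/2$ is optimal, or that Algorithm 2 is computationally efficient. The results are theoretical and we report no experiments.

## Appendix A: Facts and Lemmas

The Bretagnolle–Huber inequality states that $P(\mathcal A)+Q(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $\mathcal A$ (Lattimore and Szepesvári, 2020, Theorem 14.2).

Each pull is chosen before the rewards of its round are drawn. The successive observations of an arm are therefore an initial segment of an i.i.d. sequence. The same holds for the reward vectors of the rounds in which a given probe is pulled in Step 7, or a given Lead($S$) is called. Concentration statements below refer to these sequences.

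**Lemma A.1 (Hoeffding).** An average of $n$ independent $\frac12$-subGaussian variables is within $\sqrt{\beta/n}$ of its expectation with probability at least $1-2e^{-2\beta}$.

The next lemma is the standard analysis of follow-the-leader.

**Lemma A.2.** Let $S\ni i^*$ be determined before the first call of Lead($S$). Suppose that every call, except possibly the last, reveals all of $S$. Then the calls made in the first $T$ rounds have expected regret at most $2F_T+\Delta_{\max}$.

*Proof.* The first call costs at most $\Delta_{\max}$. Call $n+1$, if it occurs, pulls the leader $b_n$ of the first $n$ vectors of an i.i.d. sequence. The difference $X(i)-X(i^*)$ has variance proxy $1/2$, so $\mathbb P(b_n=i)\le e^{-n\Delta_i^2}$. For $x>0$, put $x'=\max\{x,\Delta_{\min}\}$. Then
$$\sum_{n=1}^T\mathbb P(\Delta_{b_n}\ge x)\le\min\Big\{T,\int_0^\infty\min\{1,Ke^{-sx'^2}\}\,ds\Big\}=\min\Big\{T,\frac{\log(eK)}{x'^2}\Big\}.$$
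The integral of the right side over $x>0$ is at most $2F_T$. ∎

**Lemma A.3.** Let $P$ and $Q$ come from Gaussian instances with complete graphs that differ only by $\Delta$ in the mean of one arm. If $\mathcal A$ is determined by the first $n$ rounds and the policy's randomization, then $P(\mathcal A)\le e^{2n\Delta^2}\sqrt{Q(\mathcal A)}$.

*Proof.* The likelihood ratio is a product of at most $n$ independent factors, each with second moment $e^{4\Delta^2}$ under $Q$. Apply Cauchy–Schwarz. ∎

## Appendix B: Proof of Proposition 4.1

(a) The means in $N_{i^*}$ lie in $(\mu^*-\epsilon,\mu^*]$, and equal means give equal neighborhoods. If the arms are sorted by mean, the components arise by cutting the list wherever consecutive means differ by at least $\epsilon$.

(b) Let $b$ be a best arm of $W_a$. Then $N_b=N_a$ contains no arm better than $b$. The next larger mean, if there is one, is thus at least $\mu(b)+\epsilon$. So all better arms lie in other components.

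(c) By symmetry, assume $\mu(v)\le\mu(j)$. Every arm of $N_j$ with mean at most $\mu(j)$ belongs to $N_v$. So the means in $N_j\setminus N_v$ lie in $(\mu(j),\mu(j)+\epsilon)$, and this set is a clique. It contains $u$ by assumption.

(d) Let $k=\operatorname{dist}_G(p_0,p_1)$. On a shortest path, arms two steps apart are not adjacent. Hence the means along the path are monotone and change by at least $\epsilon$ every two steps. All gaps in $C$ are at least $\epsilon$, so
$$\max\{\Delta_{p_0},\Delta_{p_1}\}\ge(1+\lfloor k/2\rfloor)\epsilon\ge k\epsilon/2.$$
For $i\in C$ we have $\Delta_i\le\Delta_{p_0}+\epsilon\operatorname{dist}_G(p_0,i)$. The choice of the probes then gives
$$d_i\Delta_i\le d_{p_0}\Delta_{p_0}+d_{p_1}k\epsilon\le d_{p_0}\Delta_{p_0}+2d_{p_1}\max\{\Delta_{p_0},\Delta_{p_1}\}.$$
The claim follows from $d_{p_1}\le d_{p_0}$. ∎

## Appendix C: Proof of Theorem 4.4

**1. Confidence events.** At most $M=\lfloor\log_2T\rfloor+1$ epochs begin by round $T$. Epoch $m$ has at most $2^{m+2}$ rounds and ends by round $K2^{m+3}$.

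For a probe $p$, let $\nu_p=d_p^{-1}\sum_{j\in N_p}\mu(j)$. Let $\mathcal E_m$ be the event that, for all $1\le n\le K2^{m+3}$:

- the first $n$ observations of each arm $i$ average to within $\sqrt{\beta_m/n}$ of $\mu(i)$;
- the value of each $y_p$ after $n$ probe pulls is within $\sqrt{\beta_m/(nd_p)}$ of $\nu_p$.

There are at most $K$ probes, so Lemma A.1 gives $\mathbb P(\mathcal E_m^c)\le32\cdot2^me^{-4m}$. Call epoch $m$ *clean* if $\mathcal E_{m-1}\cap\mathcal E_m$ holds, where $\mathcal E_0$ is the sure event. The epochs that are not clean have expected regret at most
$$\Delta_{\max}\sum_m2^{m+2}\big(\mathbb P(\mathcal E_{m-1}^c)+\mathbb P(\mathcal E_m^c)\big)\lesssim\Delta_{\max}.$$

**2. Search steps.** Let $\alpha^*$ be the anchor with the largest mean. Since $\mathcal I$ is dominating, $i^*\in N_{\alpha^*}$. Call a search step *right* if Cell chooses $j=\alpha^*$ and, when there is a fork, labels it so that $\mu(u)>\mu(v)$. Otherwise call it *wrong*. In a right step $i^*\in S$, since in the fork case $\mu^*\ge\mu(u)\ge\mu(v)+\epsilon$.

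Fix $r$, and consider the wrong steps in those epochs $m\le r$ for which $\mathcal E_m$ holds. They are of two kinds.

- *The anchor is some $j\ne\alpha^*$.* Put $\Delta'_j=\mu(\alpha^*)-\mu(j)\ge\epsilon$. The inequality $\mathrm{ucb}(j)\ge\mathrm{ucb}(\alpha^*)$ forces $1\le O(j)\le4\beta_r/\Delta_j'^2$. The pull reveals $j$, so there are at most $4\beta_r/\Delta_j'^2$ such steps. Each Lead pull costs at most $\Delta'_j+2\epsilon\le3\Delta'_j$.
- *The anchor is $\alpha^*$ and $u$ is the lower arm of its fork.* Then $1\le O(u)\le4\beta_r/\epsilon^2$. The pull reveals $u$ by Proposition 4.1(c). So there are at most $4\beta_r/\epsilon^2$ such steps, each costing at most $2\epsilon$.

The $k$-th anchor below $\alpha^*$ has $\Delta'_j\ge k\epsilon$, and $|\mathcal I|\le2\gamma$. Summing over anchors, these wrong steps satisfy
$$\text{number}\le\frac{11\beta_r}{\epsilon^2},\qquad\text{regret of their Lead pulls}\lesssim\frac{\beta_r\log(2\gamma)}\epsilon.\tag{2}$$

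**3. Certificates are correct.** Suppose epoch $m$ is certified and $\mathcal E_m$ holds. The local test gives $\mu(w)<\theta\le\mu(a)$ for all $w\in N_a\setminus W_a$. By Proposition 4.1(b), $W_a$ contains a best arm of its component. Every other component has a probe with $\nu_p<\theta\le\mu(a)$. It therefore contains an arm worse than $a$, and by Proposition 4.1(a) it lies entirely below $a$. Hence $W_a=W_{i^*}$.

Right steps and correctly certified epochs call Lead on at most three sets: $N_{\alpha^*}$, the set $N_{\alpha^*}\setminus N_v$ with $v$ the lower fork arm, and $W_{i^*}$. The last two are cliques. If a call on the first fails to reveal it, a fork is created and that set is never used again. By Lemma A.2, all these calls together cost at most $6F_T+3\Delta_{\max}$ in expectation.

**4. The threshold is accurate.** Call epoch $m$ *early* if $m=1$ or $2^m<256\beta_m/\epsilon^2$. Call it *good* if it is clean and not early.

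Let epoch $m$ be good. If epoch $m-1$ was certified, all its $2^{m-1}$ Lead pulls were in $N_{i^*}$ by part 3. Otherwise, by (2), at most $11\beta_m/\epsilon^2$ of its steps were wrong, and at most one right step failed to reveal $i^*$. A pull in the clique $N_{i^*}$ reveals all of it. Counting the observation from Step 1 of the algorithm, every $i\in N_{i^*}$ thus starts epoch $m$ with
$$O(i)\ge2^{m-1}-11\beta_m/\epsilon^2\ge2^{m-2}.$$
Its confidence radius is at most $\rho_m=\sqrt{\beta_m/2^{m-2}}\le\epsilon/8$. Consequently, if $G$ is known,
$$\mu(a)\ge\theta\ge\mathrm{lcb}(i^*)\ge\mu^*-2\rho_m\ge\mu^*-\epsilon/4.\tag{3}$$
In particular $a\in C^*$, so only components in $\mathcal C$ are probed.

**5. Probing in good epochs.** Let $p$ be a probe of $C\in\mathcal C$. Every $j\in N_p$ has $\Delta_j\ge\max\{\epsilon,\Delta_p-\epsilon\}\ge\Delta_p/2$. By (3), $\theta-\nu_p\ge\Delta_p/4$. So, in a good epoch $m$,
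$$C\text{ is cleared whenever }n_p>\frac{64\beta_m}{d_p\Delta_p^2}.\tag{4}$$

Let $q$ be the probe of $C$ with the larger value of $d_q\Delta_q$, and put $L=64\beta_M/(d_q\Delta_q^2)$. Whenever a probe $p$ of $C$ is pulled in a good epoch, (4) and the rule in Step 7 give
$$\frac{n_p+1}{d_p}\le\frac{n_q+1}{d_q}\le\frac{L+1}{d_q}.$$
These pulls of $p$ therefore cost at most $d_p\Delta_p(L+1)/d_q\le\Delta_q(L+1)$ in total. Sum over both probes and all components, and apply Proposition 4.1(d). Probing in good epochs costs at most
$$384\,\kappa\beta_M+2\gamma\Delta_{\max}.$$

**6. Searching stops.** There is an integer $m_1\lesssim\Lambda$ such that every $m\ge m_1$ is not early and satisfies
$$4\rho_m<\Delta_{\min},\qquad\lfloor2^{m/2}\rfloor>K(64\beta_m/\epsilon^2+1).$$
Indeed, with $Q=K+1/\epsilon+1/\Delta_{\min}$, it suffices that $m\ge\log Q$ and $2^{m/2}\ge10^3mQ^3$. If $G$ is not given, we also take $m_1\ge K$, so that Step 3 has revealed it.

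Let $m\ge m_1$ be clean. By (3), $a$ is optimal. Every $w\in N_a\setminus W_a$ is then suboptimal, so
$$\mathrm{ucb}(w)\le\mu^*-\Delta_{\min}+2\rho_m<\mu^*-2\rho_m\le\theta,$$
and the local test passes. By (4), each probe is pulled at most $64\beta_m/\epsilon^2+1$ times in this epoch. The budget in Step 7 is therefore not exhausted, and the epoch is certified.

**7. Summation.** Put $r=\min\{M,m_1\}$. Since $K\le T$, we have $\beta_r\lesssim\min\{\log T,\Lambda\}$ and $\beta_M\lesssim\log T$. The pulls not counted in parts 1, 3 and 5 are the following.

- Steps 1 and 12 make at most $4\gamma$ pulls, and Step 3 makes at most $r$.
- Early epochs have $m\le r$ and $2^{m/2}\le\sqrt2+16\sqrt{\beta_r}/\epsilon$. By a geometric sum, they contain $\lesssim1+\sqrt{\beta_r}/\epsilon$ probe pulls.
- Wrong steps in clean epochs occur only for $m\le r$, so (2) bounds their regret.

Charge $\Delta_{\max}$ for each pull in the first two items. The three items then cost $\lesssim H\beta_r$. Adding parts 1, 3 and 5 proves the theorem. ∎

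## Appendix D: Proof of Theorem 4.7

The instance is fixed and $T\to\infty$. Constants in $O(\cdot)$ may depend on the instance. Put $\delta=\ell^{-1/5}=o(\eta)$, and let $\mathcal B$ be the event that $|\hat\mu(i)-\mu(i)|\le\delta$ for all $i$. By Lemma A.1, $\mathbb P(\mathcal B^c)\le2Ke^{-2\ell^{1/10}}$, which decays faster than any power of $1/\ell$. For large $T$, on $\mathcal B$, the arm $a$ is optimal and $|\hat\Delta_j-\Delta_j|\le2\delta$ for $j\notin C^*$.

**Exploration.** Step 1 costs $O(\sqrt\ell)$. Step 2 always costs $O(\ell^2)$, because $\hat n_i\le1/(8\epsilon^2)$. Its contribution off $\mathcal B$ is thus $o(1)$.

On $\mathcal B$, for $j\in C\in\mathcal C$, the ratios $\hat\Delta_j/\Delta_j$ and $(\hat\Delta_j+z_j)/(\Delta_j+z_j)$ are $1+O(\delta)$, uniformly in $z\in Z_C$. A minimizer of (1) at $\Delta$ therefore becomes feasible at $\hat\Delta$ after scaling by $1+O(\delta)$. Hence $\sum_{i\in C}\hat n_i\Delta_i\le(1+O(\delta))c_C(\Delta)$, and Step 2 costs at most $(c^*+o(1))\ell$.

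**Commitment.** Let $Y=\|\mu-\tilde\mu\|^2$. Given Step 1, $2Y$ is chi-squared with at most $K$ degrees of freedom. Markov's inequality for $e^{Y/(1+\eta)}$ gives
$$\mathbb P\big(Y>(1+\eta)\ell\mid\text{Step 1}\big)\le(1+1/\eta)^{K/2}/T.$$
Committing to a class with no optimal arm requires both $\mathcal B^c$ and $Y>(1+\eta)\ell$. It contributes at most $\Delta_{\max}(1+1/\eta)^{K/2}\,\mathbb P(\mathcal B^c)=o(1)$. Committing to $W_{i^*}$ costs $O(1)$ by Lemma A.2.

**Fallback.** Cert-UCB costs $O(\ell)$, so it remains to show that the test passes with probability $1-o(1)$. Work on $\mathcal B$. Let $\lambda$ have graph $G$ and no largest coordinate in $W_a$. We claim that, for large $T$ and uniformly in $\lambda$,
$$\|\lambda-\mu\|^2\ge(1+\eta)^2\ell.\tag{5}$$

If $|\lambda(j)-\mu(j)|>\delta$ for some $j\in N_a$, the left side is at least $2\ell^2\delta^2=2\ell^{8/5}$, which suffices.

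Otherwise, once $2\delta<\Delta_{\min}$, we have $\lambda(w)<\lambda(a)$ for all $w\in N_a\setminus W_a$. Proposition 4.1(b), applied to $\lambda$, shows that $W_a$ contains a $\lambda$-best arm of $C^*$. The maximum of $\lambda$ thus lies in some $C\in\mathcal C$. By Proposition 4.1(a), $z_j=\lambda(j)-\lambda(a)$ defines an element of $Z_C$. For $j\in C$,
$$\lambda(j)-\mu(j)\ge z_j+\Delta_j-\delta\ge(1-O(\delta))(z_j+\hat\Delta_j).$$
Feasibility of $\hat n$ now gives $\|\lambda-\mu\|^2\ge(1-O(\delta))(1+\eta)^3\ell$. This implies (5), because $\delta=o(\eta)$.

By (5) and the triangle inequality, the test passes if $\sqrt Y<\eta\sqrt\ell/2$. This has probability $1-o(1)$, since $\mathbb EY\le K/2$ and $\eta^2\ell\to\infty$.

Thus $R_T\le(c^*+o(1))\log T$ on every Gaussian instance. The policy is then uniformly good, and Theorem 4.2 gives the reverse inequality. ∎

## Appendix E: Proof of Theorem 5.1

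Condition on the means. By Lemma A.1, all confidence intervals are valid throughout, except with probability $2T^2e^{-2\beta}=2/T^2$. The exception contributes at most $D$ to the regret. Assume from now on that the intervals are valid.

Every cell is a clique, by Step 3 and Proposition 4.1(c). Define right and wrong rounds as in Appendix C, using the best anchor of the current round.

**Wrong rounds.** Fix an anchor $j$. Suppose it is chosen while it lies $\Delta'\ge\epsilon$ below the best anchor, and let $n=O(j)$. The pull reveals $j$, so each value of $n$ occurs at most once. If $n=0$, the round costs at most $D$. Otherwise $\Delta'\le2\sqrt{\beta/n}$, so $n\le4\beta/\epsilon^2$ and the round costs at most $3\Delta'\le6\sqrt{\beta/n}$. These rounds cost at most $D+24\beta/\epsilon$ in total.

Now suppose $j$ is the best anchor and Cell prefers the lower arm $u$ of its fork. Then $O(u)\le4\beta/\epsilon^2$, the pull reveals $u$, and the round costs at most $\min\{D,2\epsilon\}$. These rounds cost at most $D+8\beta/\epsilon$ in total.

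There are at most $1+D/\epsilon$ anchors. Wrong rounds and invalid intervals therefore account for at most the first term of $B_T$.

**Right rounds.** For the analysis, break ties between means with independent uniform labels, so that the ranks of the arms form a uniform permutation. A *reign* is a maximal interval of rounds on which $i_t^*$ is constant. It begins when that arm arrives. The expected number of reigns is $\sum_{t\le T}1/t\le\log(eT)$.

In a right round the cell contains $i_t^*$. The pull therefore reveals $i_t^*$ and costs less than $\epsilon$. The first right rounds of all the reigns account for the second term of $B_T$. In the $(n+1)$-th right round of a reign, with $n\ge1$, we have $O(i_t^*)\ge n$, so
$$\mu(i_t)\ge\mathrm{lcb}(i_t)\ge\mathrm{lcb}(i_t^*)\ge\mu(i_t^*)-2\sqrt{\beta/n}.\tag{6}$$
We sum (6) in two ways.

*First bound.* Let $A_t$ be the position of round $t$ within its reign. It is uniform on $\{1,\dots,t\}$, so $\mathbb EA_t^{-1/2}\le2/\sqrt t$. The losses in (6) total at most $2\sqrt\beta\sum_tA_t^{-1/2}$. The expectation of this is at most $8\sqrt{\beta T}\le12\sqrt{T\log T}$.

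*Second bound.* Round 1 has no regret, so consider a reign whose last round is $f\ge2$. Within a reign $g_t$ does not increase, so every nonzero loss is at least $g_f$. Only $n\le\min\{T,4\beta/g_f^2\}$ can then contribute in (6), for a total of at most $8\beta\min\{1/g_f,\sqrt T\}$.

Let $s\in[2,f]$ be the last round in which the arriving arm ranked among the top two. This round belongs to the same reign, and $g_s=g_f$. The total over all reigns is therefore at most
$$8\beta\sum_{s=2}^T\mathbf 1\{a_s\text{ is among the top two of }a_1,\dots,a_s\}\,\min\{1/g_s,\sqrt T\}.$$
By exchangeability, the indicator has mean $2/s$ and is independent of $g_s$. Taking expectations with $\beta=2\log T$ gives the second bound. ∎

## Appendix F: Proof of Corollary 5.2

The first claim follows from $D\le1$.

For normal means, $\mathbb ED=O(\sqrt{\log T})$ and $\mathbb ED^2=O(\log T)$. So $B_T=O(\log^{3/2}T)$ for fixed $\epsilon$.

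Let $h=\phi/(1-\Phi)$ be the normal hazard rate. The Mills ratio bound $1-\Phi(y)\ge2\phi(y)/(y+\sqrt{y^2+4})$ gives $h(y)\le1+y$ for $y\ge0$. For $y<0$ we have $h(y)\le2\phi(0)<1$.

Let $Y$ be the second largest of the first $t$ means. Given $Y$, the largest is a standard normal variable conditioned to exceed $Y$. For $0<x\le1$,
$$\mathbb P(g_t\le x\mid Y)=1-\exp\Big(-\int_Y^{Y+x}h(y)\,dy\Big)\le x(2+|Y|).$$
Also $\mathbb E|Y|\le\mathbb E\max_{s\le T}|\mu(a_s)|\le\sqrt{2\log(2T)}$. Hence, uniformly in $t$,
$$\mathbb E\min\{1/g_t,\sqrt T\}\le1+\int_1^{\sqrt T}\mathbb P(g_t\le1/z)\,dz=O(\log^{3/2}T).$$
The second bound of Theorem 5.1 now gives $R_T=O(\log^{7/2}T)$. ∎
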